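# Structure Learning for Continuous Time Bayesian Networks Is Fixed-Parameter Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

In a continuous time Bayesian network (CTBN) each of $n$ variables jumps with an intensity that depends on at most $d$ parents. For arbitrary intensities, the known way to recover the graph is to search over all parent sets, which takes $n^{\Theta(d)}$ operations. For static and discrete time networks such an exponent is believed to be unavoidable, because they can encode sparse parities with noise.

We show that it is avoidable in continuous time. If the intensities are bounded away from zero and infinity and every parent has a non-negligible effect, then the graph can be recovered from one trajectory in $f(d)\,n^{O(1)}$ operations, with an absolute exponent. If the number of children is also bounded, then observation time $O(\log n)$ and $O(n^2\log n)$ operations suffice. We assume no reversibility, no mixing and no parametric form of the intensities. The initial state is arbitrary and only changes of state are observed.

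The method starts with pairwise tests, which can miss edges. The main step of the proof shows that most incompletely recovered parent sets lie within a bounded distance in the graph found so far. A logarithmic number of local searches therefore completes the graph.

**Keywords and phrases:** continuous time Bayesian networks, structure learning, Markov jump process, noisy parity, fixed-parameter tractability, non-reversible dynamics.

## 1 Introduction

### 1.1 Motivation

CTBNs were introduced by Nodelman et al. (2002) to describe systems whose components change asynchronously. Their graphs may contain cycles, so the parents of each node can be chosen separately. Nodelman et al. (2003) observed that this makes structure learning polynomial for every fixed in-degree $d$: one scores all of the roughly $n^d$ parent sets of every node. We ask whether $d$ has to appear in the exponent.

In discrete time it apparently does. Let $n-1$ variables be refreshed uniformly at every step, and let the last one report a noisy parity of $d$ of them. Finding its parents is the sparse noisy parity problem, for which the best known algorithms take time $n^{\Omega(d)}$ (Valiant, 2015). The same obstacle arises when Markov random fields are learned from independent samples (Klivans and Meka, 2017).

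### 1.2 Learning graphical models from dynamics

Temporal correlations remove this obstacle in special cases. Bshouty et al. (2005) showed this for Boolean functions evaluated along the simple random walk. Bresler et al. (2018) and Gaitonde and Mossel (2024) learned Ising models from Glauber dynamics, and Shen et al. (2026) treated Gaussian models.

The closest results are due to Gaitonde, Moitra and Mossel. In their paper (2025a) they recover bounded-degree Markov random fields of any order in $O(n^2\log n)$ operations. The process has to be Glauber dynamics, and the learner has to see the update attempts that leave the state unchanged. In (2025b) they dispense with these extra observations for pairwise models and a class of reversible chains. They leave open how broadly such learning extends to other single-site chains. CTBNs are the general single-site chains with local rates.

There is also recent work on generators of open quantum systems (Arad et al., 2026; Lewis et al., 2026). There the learner prepares the initial states, which is not possible in our setting.

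The difficulty of the general case is the following. The effect of a parent may average to zero over the other, unknown parents, so one would like to estimate its square. This requires the process to return to the same local state, and so it measures only products of intensities along closed walks. Such products do not change when every intensity $c(x,y)$ is multiplied by $e^{\varphi(y)-\varphi(x)}$. Edges that enter only through $\varphi$ have to be found in another way.

### 1.3 Overview of the paper and its contributions

Section 2 contains the preliminaries, Sections 3 and 4 contain the results and their proofs, and Section 5 discusses limitations. The contributions are as follows:

- for bounded in-degree and out-degree, we recover the graph from observation time $O(\log n)$, which is of optimal order, in $O(n^2\log n)$ operations (Theorem 3.2);
- for bounded in-degree alone, we recover the graph in polynomial time with an exponent independent of $d$ (Theorem 4.1);
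- we bound the number of nodes that have a parent far away in the graph seen by pairwise tests (Proposition 3.7), which is the basis of both theorems.

To our knowledge, no algorithm with an exponent independent of $d$ was known for general CTBNs under either degree condition.

Several ingredients come from earlier work. Short time windows were used by Bresler et al. (2018), and squared statistics of flip cycles by Gaitonde et al. (2025b). Products along closed walks and increments of the total intensity are known as reciprocal characteristics (Conforti and Léonard, 2017). Our local search is a version of the test of Bresler et al. (2013). The proof of Proposition 3.7 uses the convexity argument of Donsker and Varadhan (1975), together with locally consistent distributions in the spirit of Charikar et al. (2009).

## 2 Preliminaries

### 2.1 Notation

Let $V=\{1,\dots,n\}$ and $\mathcal X=\mathbb Z_q^V$, where $n,q\ge2$. A *move at node* $i$ is a vector $e\in\mathcal X$ whose only non-zero coordinate is $e_i$. We write $E(S)$ for the set of moves at the nodes of $S\subseteq V$, and $\nabla_eg(x)=g(x+e)-g(x)$.

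The symbol $\|\cdot\|$ denotes the supremum norm and the induced operator norm. A function is identified with the operator of multiplication by it, and $[\cdot,\cdot]$ is the commutator.

For $\xi\in\mathcal X$ let $\chi_\xi(x)=\exp(2\pi\sqrt{-1}\,\langle\xi,x\rangle/q)$, and write $g=\sum_\xi g[\xi]\chi_\xi$. Then $|g[\xi]|\le\|g\|$. If $g$ depends only on the coordinates in $S$, then $g[\xi]=0$ unless $\operatorname{supp}\xi\subseteq S$. Moreover,
$$(\nabla_eg)[\xi]=\lambda_\xi(e)\,g[\xi],\qquad \lambda_\xi(e)=\chi_\xi(e)-1 .$$
If $\xi_i\neq0$, then $\sum_{e\in E(i)}\chi_\xi(e)=-1$, so some $e\in E(i)$ has $|\lambda_\xi(e)|\ge1$. We call such a move a *witness for $\xi$ at $i$*.

### 2.2 Continuous time Bayesian networks

A CTBN is a Markov jump process $X(t)$ on $\mathcal X$ with generator
$$Lg=\sum_{e\in E(V)}c_e\,\nabla_eg .$$
For $e\in E(i)$ the intensity $c_e$ depends only on the coordinates in the *family* $F_i=\{i\}\cup\mathrm{pa}(i)$. We put $\omega_e=\log c_e$ and $\Lambda=\sum_ec_e$. We make three assumptions.

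**(A1)** $|\mathrm{pa}(i)|\le d$ for all $i$.

**(A2)** $a\le c_e(x)\le1$ for all $e$ and $x$, where $a>0$.

**(A3)** If $j\in\mathrm{pa}(i)$, then $\|\nabla_fc_e\|\ge\alpha>0$ for some $e\in E(i)$ and $f\in E(j)$.

The upper bound in (A2) fixes the unit of time. The learner knows $d,q,a,\alpha$ and observes $X$ on $[0,T]$, started from an arbitrary state. An arithmetic operation or the reading of one value $X_i(t)$ has unit cost. Unless stated otherwise, constants depend only on $d,q,a,\alpha$, and $C$ may change from line to line. Let $p=ae^{-q}$, so that $p\le 1/q$.

**Lemma 2.1.** *For every initial state, every $S\subseteq V$ and every $u\in\mathbb Z_q^S$, we have $\mathbb P(X_S(1)=u)\ge p^{|S|}$. The same bound therefore holds under the stationary distribution.*

*Proof.* Give each move an independent Poisson clock of rate 1 with uniform marks in $[0,1]$. Perform a move when its clock rings with a mark below its current intensity. If $X_i(0)=u_i$, require that no clock at $i$ rings during $[0,1]$. Otherwise require exactly one ring at $i$, for the appropriate move and with a mark below $a$. These events are independent, and each has probability at least $p$. ∎

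The lemma uses only (A2). Hence it also applies to the process on a subset of nodes obtained by freezing the other coordinates.

We will also use the inequality
$$\tfrac14(v-u)^2\le(\sqrt v-\sqrt u)^2\le v-u-u\log(v/u),\qquad u,v\in(0,1], \tag{2.1}$$
whose second part follows from $\log t\le2(\sqrt t-1)$.

### 2.3 Closed walks

A *word* of length $m$ is an operator $g_0Lg_1L\cdots Lg_m$, where the functions $g_j$ are known to the learner. It has *size* $s\ge d$ if $m\le s$, the $g_j$ are bounded by $s$, and together they depend on at most $s$ coordinates.

Define $J_eg(x)=c_e(x)g(x+e)$. Then $\|J_e\|\le1$ and $\sum_eJ_e-L=\Lambda$. For $e\in E(i)$,
$$J_e=\sum_{v\in\mathbb Z_q}\mathbb I\{x_i=v\}\;L\;\mathbb I\{x_i=v+e_i\},$$
so $J_e$ is a sum of $q$ words of length 1.

A *reference* is a collection of functions $r_e$ with values in $[a,1]$, each depending on the node of $e$ and at most $d$ other nodes. Given a reference, put $\delta_e=\log(c_e/r_e)$ and $\tilde J_e=r_e^{-1}J_e$. For an operator $Z$ define
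$$\mathcal A^1_{e,f}=[\tilde J_e,\tilde J_f]J_{-e}J_{-f},\qquad \mathcal A^2_e=\tilde J_e^{\,q}-\mathrm{Id},$$
$$\mathcal A^3_{e,f}(Z)=[Z,J_e]J_fJ_{-e}J_{-f}+J_eJ_f[Z,J_{-e}]J_{-f}.$$

**Lemma 2.2.** *Let $z$ be a function. Then $\mathcal A^1_{e,f}$, $\mathcal A^2_e$ and $\mathcal A^3_{e,f}(z)$ are the operators of multiplication by*
$$w_1\cdot(\nabla_e\delta_f-\nabla_f\delta_e),\qquad w_2\cdot\sum_{l=0}^{q-1}\delta_e(\,\cdot+le),\qquad w_3\cdot\nabla_e\nabla_fz,$$
*respectively. The functions $w_k$ are at least $a^{q+4}$ and depend on at most $4d+2$ coordinates.*

*Proof.* Each product of jump operators returns to its starting state. The first multiplier is
$$\big(e^{\delta_e(x)+\delta_f(x+e)}-e^{\delta_f(x)+\delta_e(x+f)}\big)\,c_{-e}(x+e+f)\,c_{-f}(x+f),$$
and the second is $\exp\big(\sum_l\delta_e(x+le)\big)-1$. Since $\delta_e\ge\log a$, the mean value theorem gives the first two claims.

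The four terms of $\mathcal A^3_{e,f}(z)$ share the weight $c_e(x)c_f(x+e)c_{-e}(x+e+f)c_{-f}(x+f)$. They evaluate $z$ at $x$, $x+e$, $x+e+f$ and $x+f$ with alternating signs. ∎

## 3 Structure learning for CTBNs with bounded degree

### 3.1 Description of the method

We use two subroutines. Each works on a segment $[t_0,t_0+2M]$ of the trajectory, with times $t_l=t_0+2l-1$ for $1\le l\le M$ and a small lag $h$.

**Testing an operator.** With a word $w=g_0Lg_1\cdots Lg_m$ we associate the statistic
$$\Psi_w(t)=h^{-m}\sum_{\sigma\in\{0,1\}^m}(-1)^{m-|\sigma|}\prod_{j=0}^mg_j\big(X(t+h(\sigma_1+\dots+\sigma_j))\big).$$
To test a sum of words $\mathcal A$, expand $\mathcal A^2$ into words, add their statistics, and average over $t_1,\dots,t_M$. The test *at level* $\tau$ is positive if the average exceeds $\frac38p^s\theta^2$, where $\theta=a^{q+4}\tau$. Here $s$ is a constant that bounds both the size of the words and the number of coordinates of the function to be detected.

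**Selecting parents.** For $e\in E(i)$ and $S\ni i$ let
$$\hat c_{e,S}(u)=\frac{\sum_l\mathbb I\{X_S(t_l)=u,\ X_i(t_l+h)=u_i+e_i\}}{h\sum_l\mathbb I\{X_S(t_l)=u\}},$$
truncated to $[a,1]$, with $0/0$ read as $a$.

Given a set of candidates $\mathcal C$, consider subsets $P,P'$ of $\mathcal C\setminus\{i\}$ with at most $d$ elements. Call $P$ *sufficient* if
$$\|\nabla_f\hat c_{e,\{i\}\cup P\cup P'}\|\le\alpha/2\quad\text{for all }P',\ e\in E(i),\ f\in E(P'\setminus P).$$
The procedure $\mathrm{Select}(i,\mathcal C)$ returns a smallest sufficient set, or $\emptyset$ if there is none.

**Algorithm 1.** The constants $\tau_0,\tau_1,R$ are specified in Section 3.3. Step 1, Step 2 and the estimators $\hat c$ use three successive segments.

1. With the reference $r\equiv1$, test $\mathcal A^1_{e,f}$ at level $\tau_1$ for all moves $e,f$ at distinct nodes. Join two nodes in a graph $H$ if one of their tests is positive. Let $S_i$ consist of $i$ and its neighbours.
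2. Put $Z_i=\sum_{e\in E(S_i)}J_e-L$. For $i\ne j$, $e\in E(i)$ and $f\in E(j)$, test $\mathcal A^3_{e,f}(Z_i)$ at level $\tau_0$. Add $\{i,j\}$ to $H$ if a test is positive.
3. Set $P_i=\emptyset$ for all $i$ and repeat the following $\lfloor\log_2n\rfloor+1$ times.
   - Call $j$ *overclaimed* if it belongs to more than $d$ of the sets $P_i$.
   - Form $G$ by adding to $H$ all pairs $\{i,j\}$ with $j\in P_i$ and $j$ not overclaimed.
   - Replace each $P_i$ by $\mathrm{Select}(i,\mathcal C_i)$, where $\mathcal C_i$ is the ball of radius $R$ around $i$ in $G$.

**Example 3.1.** Step 3 cannot be omitted. Take three binary nodes and let $\sigma=(-1)^{x_1+x_2}$. Let nodes 1 and 2 flip with intensity $(4+\sigma)/8$, and node 3 with intensity $(4-2\sigma)/8$. Nodes 1 and 2 are parents of each other. However, their jump operators commute and $\Lambda$ is constant, so neither test joins them.

### 3.2 Main results

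**Theorem 3.2.** *Assume (A1)–(A3), and suppose that every node has at most $d$ children. Fix $\varepsilon\in(0,1)$. Algorithm 1 uses observation time $T\le C\log(n/\varepsilon)$ and at most $Cn^2\log(n/\varepsilon)$ operations. With probability at least $1-\varepsilon$ it returns $P_i=\mathrm{pa}(i)$ for all $i$.*

**Corollary 3.3.** *Under the same assumptions, for $\eta\in(0,1)$, observation time $C\eta^{-4}\log(n/\varepsilon)$ suffices to also estimate all intensities with uniform error at most $\eta$, with probability at least $1-\varepsilon$.*

The constants do not involve the mixing time. The lag $h$ can be taken to be a single constant with $1/h$ an integer. It is therefore enough to observe the process on a sufficiently fine grid whose mesh does not depend on $n$.

The order $\log n$ is necessary. Let the intensities at node 1 equal $a+\alpha\,\mathbb I\{x_j=0\}$ for an unknown $j\neq1$, and let all other intensities equal $a$. The Kullback–Leibler divergence between any two of these $n-1$ path laws is at most $CT$. Fano's inequality then forces $T=\Omega(\log n)$.

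### 3.3 Proofs of the main results

We first analyse the subroutines and then prove Proposition 3.7. None of these auxiliary results uses the bound on the number of children. We write $\mathcal F_t$ for the natural filtration.

**Lemma 3.4.** *Let $w$ be a word of size $s$ and length $m$, and let $h\le1/(4qs^2)$. Then*
$$|\Psi_w(t)|\le C_sh^{-m},\qquad\big|\mathbb E[\Psi_w(t)\mid\mathcal F_t]-(w1)(X(t))\big|\le C_sh,$$
*where $C_s$ depends only on $s$ and $q$.*

*Proof.* The first bound is immediate, and so is the case $m=0$. By the Markov property, the conditional expectation equals
$$h^{-m}g_0(e^{hL}-\mathrm{Id})g_1\cdots(e^{hL}-\mathrm{Id})g_m$$
evaluated at $X(t)$. We may rescale so that $\|g_j\|\le1$.

If $g$ depends on $k$ coordinates, then $Lg$ is a sum of at most $qk$ functions $c_e\nabla_eg$. Each has norm at most $2\|g\|$ and depends on at most $k+d$ coordinates. Hence, for $k_1+\dots+k_m=k$,
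$$\|g_0L^{k_1}g_1\cdots L^{k_m}g_m\|\le\prod_{j=0}^{k-1}2q(s+jd)\le(2qs)^kk!.$$
Now expand the exponentials. The term with all $k_j=1$ is $w1$. By the multinomial theorem, the other terms contribute at most
$$\sum_{k>m}h^{k-m}(2qsm)^k\le2h(2qsm)^{m+1}.\qquad∎$$

**Lemma 3.5.** *Fix $s$ and $\theta>0$. Let $\mathcal A$ be a sum of $N$ words of size $s$ and length at most $m$, chosen before the segment starts. Suppose that $\|\mathcal A-g\|\le p^s\theta/12$ for some function $g$. Take $h=1/(C'N^2)$ and $M=\lceil C''N^{8m+4}\log(2/\varepsilon)\rceil$, with suitable constants that also depend on $s$ and $\theta$. Then, with probability at least $1-\varepsilon$:*

- *the test is negative if $g\equiv0$;*
- *the test is positive if $g$ depends on at most $s$ coordinates and $\|g\|\ge\theta$.*

*The test takes $O(N^2M)$ operations.*

*Proof.* Put $\gamma=p^s\theta^2$ and $\eta=p^s\theta/12$. We have $\|\mathcal A^21-g^2\|\le2\eta\|g\|+\eta^2$. In the first case this gives $\|\mathcal A^21\|\le\gamma/144$. In the second case Lemma 2.1 gives
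$$\mathbb E\big[(\mathcal A^21)(X(t_l))\mid\mathcal F_{t_l-1}\big]\ge p^s\|g\|^2-3\eta\|g\|\ge\tfrac34\gamma .$$

The operator $\mathcal A^2$ is a sum of $N^2$ words of size $(s+1)^2$ and length at most $2m$. Take $C'$ large. By Lemma 3.4, the summed statistic at $t_l$ has bias at most $\gamma/8$ and magnitude $O(N^{4m+2})$. It is also $\mathcal F_{t_l+1}$-measurable. By the Azuma–Hoeffding inequality, its average is within $\gamma/8$ of the average of its conditional means, with probability at least $1-\varepsilon$. The threshold $3\gamma/8$ separates the two cases. ∎

**Lemma 3.6.** *Let $\eta\le\alpha/8$, $h=\eta/C'$ and $M=\lceil C''\eta^{-4}\log(n/\varepsilon)\rceil$, with suitable constants. With probability at least $1-\varepsilon$,*
$$\|\hat c_{e,S}-c_e\|\le\eta\quad\text{for all }i,\ e\in E(i)\text{ and }S\supseteq F_i\text{ with }|S|\le2d+1 .$$
*On this event, $\mathrm{Select}(i,\mathcal C)=\mathrm{pa}(i)$ for all $i$ and all $\mathcal C\supseteq\mathrm{pa}(i)$.*

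*Proof.* Fix $e,S,u$. By Lemma 2.1 and the Azuma–Hoeffding inequality, $X_S(t_l)=u$ for at least $Mp^{2d+1}/2$ indices $l$, except with probability $e^{-M/C}$.

For such an index, Lemma 3.4 applied to $J_e$ shows that $h^{-1}\mathbb I\{X_i(t_l+h)=u_i+e_i\}$ has conditional mean within $\eta/2$ of $c_e(u)$. The centred sum over these indices is a martingale with increments bounded by $1/h$. Its absolute value is at most $Mp^{2d+1}\eta/4$, except with probability $2e^{-M\eta^4/C}$. A union bound over at most $Cn^{2d+2}$ triples $(e,S,u)$ proves the first claim.

On this event $\mathrm{pa}(i)$ is sufficient. By (A3), a set that omits a parent fails the condition for $P'=\mathrm{pa}(i)$. Thus $\mathrm{pa}(i)$ is the unique smallest sufficient set. ∎

The next proposition is the core of the paper. Theorem 3.2 needs only the case $I=V$, $k=0$. The general case is used in Section 4.

**Proposition 3.7.** *There are constants $\tau_0>0$ and $C_0$ with the following property. Let $G$ be a graph on $I\subseteq V$. Suppose that*
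$$\sum_{e\in E(I)}c_e=\Lambda'+\Lambda'',$$
*where $\Lambda''$ is a sum of $k$ functions, each bounded by 1 and depending on at most $d+1$ coordinates. Suppose also that*
$$\|\nabla_e\omega_f-\nabla_f\omega_e\|\le\tau_0,\qquad\|\nabla_e\nabla_f\Lambda'\|\le\tau_0 \tag{3.1}$$
*whenever $e,f$ are moves at distinct non-adjacent nodes of $G$. Let $\nu(r)$ be the number of $i\in I$ for which $F_i\cap I$ has diameter greater than $r$ in the metric of $G$, infinite distances included. Then for every integer $K\ge1$,*
$$\nu(2^K)\le C_0\Big(\frac{(d+1)^2}{K}\,\nu(2)+k\Big).$$

*Proof.* Write $F_i'=F_i\cap I$ and $Q=q^{d+1}$, and fix $r\ge2$. Let $U$ be the set of $i\in I$ for which two nodes of $F_i'$ have distance in $(r,2r]$. Let $S$ be the set of $i\in I\setminus U$ for which $F_i'$ has diameter greater than $r$. Thus $\nu(r)=|S|+|U|$. We will show that
$$\nu(r)\le C_0(|U|+k). \tag{3.2}$$

For $i\in S$, being at distance at most $r$ is an equivalence relation on $F_i'$, and so on each of its subsets. We call its classes *blocks*. Nodes in different blocks are non-adjacent, and $F_i'$ has at least two blocks.

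*Step 1: resampling the blocks.* Freeze the coordinates outside $I$ at some value, and regard all functions as functions on $\mathbb Z_q^I$. Let $L_I$ be the generator of the resulting process and $\mu$ its stationary distribution.

Let $x\sim\mu$. For $i\in S$ define a random configuration $y^i$ on $F_i'$ as follows. It agrees with $x$ on the block of $i$. On each other block it is an independent draw from the corresponding marginal of $\mu$. Put
$$\Sigma_1=\sum_{i\in S}\sum_{e\in E(i)}\mathbb E\big[c_e(y^i)-c_e(x)\big],$$
$$\Sigma_2=\sum_{i\in S}\sum_{e\in E(i)}\mathbb E\big[c_e(x)\big(\omega_e(y^i)-\omega_e(x)\big)\big].$$
By (2.1),
$$\Sigma_1-\Sigma_2\ge\frac14\sum_{i\in S}\sum_{e\in E(i)}\mathbb E\big(c_e(y^i)-c_e(x)\big)^2 .$$

Now choose the frozen values uniformly at random. Every $i\in S$ has a parent $j\in I$ outside its own block. By (A3), two configurations on $F_i$ that differ only at $j$ give values of some $c_e$, $e\in E(i)$, that are at least $\alpha$ apart. By Lemma 2.1, the frozen values, $x$ and $y^i$ realize this pair with probability at least $p^{2d+2}$. Therefore some frozen value, which we now fix, satisfies
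$$\Sigma_1-\Sigma_2\ge\kappa|S|,\qquad\kappa=\alpha^2p^{2d+2}/4. \tag{3.3}$$

*Step 2: the bound on $\Sigma_1$.* Let $\Xi$ be the set of $\xi$ whose support lies in $F_i'$ for some $i\in S$ and has diameter greater than $r$. Then $|\Xi|\le Q|S|$.

The blocks $\beta$ of $\operatorname{supp}\xi$ depend only on $\xi$, and not on the family that contains it. Let $\xi_\beta$ agree with $\xi$ on $\beta$ and vanish elsewhere. Characters supported in one block have the same expectation under $x$ and $y^i$, so
$$\Sigma_1=\sum_{\xi\in\Xi}\Big(\prod_\beta\mu(\chi_{\xi_\beta})-\mu(\chi_\xi)\Big)\sum_{e\in E(S)}c_e[\xi].$$
Only the families of nodes in $S\cup U$ can contain the support of $\xi\in\Xi$. Hence
$$\sum_{e\in E(S)}c_e[\xi]=\Lambda'[\xi]+\Lambda''[\xi]-\sum_{e\in E(U)}c_e[\xi].$$
Applying (3.1) to witnesses for $\xi$ in two different blocks gives $|\Lambda'[\xi]|\le\tau_0$. Also $\sum_\xi|\Lambda''[\xi]|\le Qk$. It follows that
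$$|\Sigma_1|\le2Q\big(\tau_0|S|+k+q|U|\big). \tag{3.4}$$

*Step 3: the bound on $\Sigma_2$.* For moves at distinct non-adjacent nodes, (3.1) gives
$$\big|\omega_e[\xi]\lambda_\xi(f)-\omega_f[\xi]\lambda_\xi(e)\big|\le\tau_0 . \tag{3.5}$$
Expand each $\omega_e$ in $\Sigma_2$, where $e\in E(i)$, into characters. A character supported in the block of $i$ contributes zero.

Suppose that $\operatorname{supp}\xi$ contains a node $j$ of another block and that $\xi_i=0$. Then $\lambda_\xi(e)=0$, and (3.5) with a witness $f$ at $j$ gives $|\omega_e[\xi]|\le\tau_0$. These terms contribute at most $2qQ\tau_0|S|$ in absolute value.

In all remaining terms $\xi\in\Xi$ and $i\in\operatorname{supp}\xi$. For $\xi\in\Xi$ and any move $e$ in a block $\beta$ of $\operatorname{supp}\xi$, define
$$\Gamma(\xi,e)=\mu(c_e\chi_{\xi_\beta})\prod_{\beta'\ne\beta}\mu(\chi_{\xi_{\beta'}})-\mu(c_e\chi_\xi).$$
Then $|\Gamma|\le2$, and the remaining terms add up to
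$$\sum_{\xi\in\Xi}\ \sum_{e\in E(S\cap\operatorname{supp}\xi)}\omega_e[\xi]\,\Gamma(\xi,e).$$
Extend the inner sum to all $e\in E(\operatorname{supp}\xi)$. The only new non-zero terms have $e\in E(U)$, so the total changes by at most $2qQ\log(1/a)|U|$.

Stationarity gives $\mu(L_I\chi_\xi)=0$ and $\mu(L_I\chi_{\xi_\beta})=0$ for every block $\beta$. Consequently
$$\sum_{e\in E(\operatorname{supp}\xi)}\lambda_\xi(e)\,\Gamma(\xi,e)=0. \tag{3.6}$$

It remains to show that $\omega_e[\xi]$ is nearly proportional to $\lambda_\xi(e)$. Choose witnesses $f_1,f_2$ for $\xi$ in different blocks, and put $\varphi_l=\omega_{f_l}[\xi]/\lambda_\xi(f_l)$. By (3.5), $|\varphi_1-\varphi_2|\le\tau_0$. Each $e\in E(\operatorname{supp}\xi)$ lies in a different block from at least one $f_l$, and for this $l$ we have $|\omega_e[\xi]-\varphi_l\lambda_\xi(e)|\le\tau_0$. Thus
$$|\omega_e[\xi]-\varphi_1\lambda_\xi(e)|\le3\tau_0\quad\text{for all }e\in E(\operatorname{supp}\xi).$$
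By (3.6), each extended inner sum is at most $6(d+1)q\tau_0$ in absolute value. Altogether,
$$|\Sigma_2|\le(6d+8)qQ\tau_0|S|+2qQ\log(1/a)|U|. \tag{3.7}$$

*Step 4: the choice of scale.* Set $\tau_0=\kappa/((12d+20)qQ)$. Then (3.3), (3.4) and (3.7) give (3.2) with
$$C_0=1+4qQ(1+\log(1/a))/\kappa .$$

Finally, let $r$ range over $2,4,\dots,2^K$. The intervals $(r,2r]$ are disjoint. Hence a node belongs to $U$ for at most $(d+1)^2$ values of $r$, and only if it is counted by $\nu(2)$. Some $r\le2^K$ therefore has $|U|\le(d+1)^2\nu(2)/K$. Since $\nu(2^K)\le\nu(r)$, the claim follows from (3.2). ∎

From now on we fix
$$K=\lceil4C_0(d+1)^4\rceil,\qquad R=2^K .$$

*Proof of Theorem 3.2.* In Step 2 take $s=(d+3)^2$ and $\theta=a^{q+4}\tau_0$. In Step 1 take the same $s$ and the level
$$\tau_1=\min\{\tau_0,\ p^s\theta/(48dq)\}.$$
Give each test failure probability $\varepsilon/(Cn^2)$, and apply Lemma 3.6 with $\eta=\alpha/8$ and failure probability $\varepsilon/2$. We work on the event that all these guarantees hold. Outside it, the algorithm is stopped if it exceeds the stated resources.

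By Lemmas 2.2 and 3.5, Step 1 joins only parent–child pairs. For a pair that it does not join,
$$\|[J_e,J_f]\|\le\|\nabla_e\omega_f-\nabla_f\omega_e\|\le\tau_1 .$$

Next, $Z_i=\Lambda-\sum_{e'\notin E(S_i)}J_{e'}$. An operator $J_{e'}$ in this sum commutes with the jump operators at $i$ unless its node is a parent or child of $i$. There are at most $2dq$ such moves, so
$$\|\mathcal A^3_{e,f}(Z_i)-\mathcal A^3_{e,f}(\Lambda)\|\le4dq\tau_1\le p^s\theta/12 .$$
The multiplier $w_3\nabla_e\nabla_f\Lambda$ depends on at most $s$ coordinates, and it vanishes unless $i$ and $j$ lie in a common family. By Lemma 3.5, every edge of $H$ lies within a family, so $H$ has degree at most $d(d+1)$. By the same lemma, (3.1) holds with $\Lambda'=\Lambda$ for all pairs not joined in $H$.

Consider one round of Step 3, and let $B=\{i:P_i\ne\mathrm{pa}(i)\}$ at its start. An overclaimed node belongs to some $P_i$ with $i\in B$. Hence there are at most $d|B|$ overclaimed nodes, and they have at most $d^2|B|$ children. The family of every other node outside $B$ has diameter at most 2 in $G$. Thus $\nu(2)\le(1+d^2)|B|$.

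Proposition 3.7 with $I=V$ and $k=0$ now gives $\nu(R)\le|B|/2$. By Lemma 3.6, every node not counted by $\nu(R)$ receives its true parent set. So $|B|$ is at least halved in each round, and it is zero at the end.

Every test involves a constant number of words, so all three segments have length $O(\log(n/\varepsilon))$. The tests take $O(n^2\log(n/\varepsilon))$ operations. The graph $G$ has degree at most $d(d+3)$, so its balls of radius $R$ have constant size. Step 3 therefore takes $O(n\log n\,\log(n/\varepsilon))$ operations. ∎

*Proof of Corollary 3.3.* Apply Lemma 3.6 with accuracy $\min\{\eta,\alpha/8\}$ to the recovered families. ∎

## 4 Structure learning for CTBNs with bounded in-degree

### 4.1 Description of the method

When a node may have many children, balls in $G$ may be large. We avoid this by testing only the discrepancy between the true intensities and the current estimates. The number of edges in the resulting graph is then at most a constant times the number of nodes that still miss a parent. Few of its vertices can have high degree.

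Let $\ell$ be a large integer constant, chosen in Section 4.3, and put
$$\tau=\min\{\tau_0,\alpha/2,1/\ell\},\qquad\Delta=4\ell(2d+1)^{\ell+3}.$$

**Algorithm 2.** Use a first segment for the estimators $\hat c$ of Lemma 3.6, with accuracy $\eta_0/n$ for a small constant $\eta_0$. Set $P_i=\emptyset$ for all $i$. Repeat the following $\lfloor\log_2n\rfloor+2$ times, with a fresh segment for the tests of each round.

1. Take the reference $r_e=\hat c_{e,\{i\}\cup P_i}$ for $e\in E(i)$. Put $Z=\sum_eJ_e-L-\sum_er_e$, which is multiplication by $\sum_e(c_e-r_e)$.
2. Test $\mathcal A^1_{e,f}$, $\mathcal A^2_e$ and $\mathcal A^3_{e,f}(Z)$ at level $\tau$ for all moves $e,f$. Form a new graph $H$ by joining the nodes of every positive test. A positive test involving only one node gives a loop.
3. Let $A_0$ be the set of endpoints of the edges and loops of $H$. For $1\le l\le\ell$ put $A_l=A_{l-1}\cup\bigcup_{i\in A_{l-1}}P_i$.
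4. Form $G$ from $H$ by deleting the loops and making $\{i\}\cup P_i$ a clique for every $i\in A_\ell$. Call a node *crowded* if its degree in $G$ exceeds $\Delta$.
5. Let $\mathcal C_i$ consist of $P_i$ and all nodes reached from $i$ by a path in $G$ of length at most $R$ on which only the last vertex may be crowded. Replace $P_i$ by $\mathrm{Select}(i,\mathcal C_i)$.

### 4.2 Main result

**Theorem 4.1.** *Assume (A1)–(A3), with no restriction on the number of children, and fix $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, Algorithm 2 returns $P_i=\mathrm{pa}(i)$ for all $i$. Its observation time and number of operations are at most $Cn^{49}\log(2/\varepsilon)$.*

We have not optimized the exponent. What matters is that it does not depend on $d$, $q$, $a$ or $\alpha$.

### 4.3 Proof of the main result

Fix one round. Let $B=\{i:\mathrm{pa}(i)\not\subseteq P_i\}$, $b=|B|$ and $\bar F_i=F_i\cup P_i$. Call a node *heavy* if it lies in $\bar F_i$ for more than $\ell$ nodes $i\in B$. There are at most $(2d+1)b/\ell$ heavy nodes.

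For the analysis we use the reference $\bar r$ that equals $r$ on $E(B)$ and $c$ elsewhere. In this section
$$\delta_e=\log(c_e/\bar r_e),\qquad W=\sum_{e\in E(B)}(c_e-r_e).$$
Thus $\delta_e=0$ outside $E(B)$.

On the event of Lemma 3.6 we have $\|r_e-\bar r_e\|\le\eta_0/n$ for every $e$. Each tested operator is therefore within $C\eta_0$ of the multiplier given by Lemma 2.2 for the reference $\bar r$ and $z=W$. If $e$ is a move at a node that is not heavy, then $\nabla_eW$ depends on at most $(2d+1)\ell$ coordinates.

Given $\ell$, we choose $s$ large and then $\eta_0$ small enough for Lemma 3.5 to apply. When all tests succeed, the following statements hold.

**(H1)** Every edge and loop of $H$ lies within $\bar F_i$ for some $i\in B$.

**(H2)** Suppose that $\{i,j\}\notin H$, where $i=j$ is allowed, and let $e\in E(i)$, $f\in E(j)$. Then $\|\nabla_e\delta_f-\nabla_f\delta_e\|\le\tau$. If $i$ is not heavy, then also $\|\nabla_e\nabla_fW\|\le\tau$.

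**(H3)** If $H$ has no loop at $i$, then $\|\sum_{l=0}^{q-1}\delta_e(\cdot+le)\|\le\tau$ for all $e\in E(i)$.

The algorithm does not know $B$. The next lemma shows that the known set $A_\ell$ contains almost all of it.

**Lemma 4.2.** *Under (H1)–(H3), we have $|B\setminus A_\ell|\le Cb/\ell$, where $C$ does not depend on $\ell$.*

*Proof.* Choose $l\in\{1,\dots,\ell\}$ with $|B\cap(A_l\setminus A_{l-1})|\le b/\ell$. Let $Y$ be the set of nodes of $B\setminus A_l$ that are not heavy, and put
$$D=\{i\in B\setminus Y:P_i\cap Y\neq\emptyset\}.$$
A node of $D$ is heavy or lies in $A_l\setminus A_{l-1}$, so $|D|\le(2d+2)b/\ell$. It is therefore enough to prove
$$|Y|\le C(\tau b+|D|). \tag{4.1}$$
Note that no edge or loop of $H$ touches $Y$.

*Step 1: an auxiliary process.* Consider pairs $(x,y)$ of configurations that agree outside $Y$. The coordinates outside $B$ are frozen at uniformly random values. We define three kinds of transitions, each with two intensities $v$ and $v^*$.

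| Transition | $v$ | $v^*$ |
|---|---|---|
| $(x+e,\,y+e)$, for $e\in E(B\setminus Y)$ | $c_e(x)$ | $c_e(y)$ |
| $(x+e,\,y)$, for $e\in E(Y)$ | $c_e(x)$ | $r_e(x)$ |
| $(x,\,y+e)$, for $e\in E(Y)$ | $r_e(y)$ | $c_e(y)$ |

Given the frozen values, let $(x,y)$ have the stationary distribution for the intensities $v$. Sums without an index below run over all transitions.

The component $x$ is itself a stationary Markov process with intensities $c_e$, $e\in E(B)$. Every $i\in Y$ has a parent outside $P_i$, so (A3) gives $\|c_e-r_e\|\ge\alpha/2$ for some $e\in E(i)$. By Lemma 2.1 and (2.1),
$$\frac{\alpha^2p^{2d+1}}{16}\,|Y|\le\mathbb E\sum(v^*-v)-\mathbb E\sum v\log(v^*/v). \tag{4.2}$$

*Step 2: the first sum.* For $i\in Y$ and $e\in E(i)$ we have $\sum_{f\in E(i)}\nabla_f\nabla_eW=-q\nabla_eW$. Hence (H2) gives $\|\nabla_eW\|\le\tau$. Changing the coordinates in $Y$ one at a time, we obtain
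$$\sum(v^*-v)=W(y)-W(x)+\sum_{e\in E(D)}\big(r_e(y)-r_e(x)\big)\le\tau b+q|D|.$$

*Step 3: the second sum.* We construct a function $\varphi$ whose increments approximate $\delta_e$. If $\operatorname{supp}\xi$ meets $Y$, choose a witness $f$ for $\xi$ at a node of $Y$ and set $\varphi[\xi]=\delta_f[\xi]/\lambda_\xi(f)$. Otherwise set $\varphi[\xi]=0$. Then
$$\big|\delta_e[\xi]-\lambda_\xi(e)\varphi[\xi]\big|\le\tau \tag{4.3}$$
in each of the following cases.

- The support of $\xi$ meets $Y$, and $e$ is arbitrary. This follows from (H2).
- The support of $\xi$ misses $Y$, and $e\in E(Y)$. This follows from (H3), because the sum there has Fourier coefficient $q\delta_e[\xi]$.

The left side of (4.3) is non-zero for at most $Cb$ pairs $(e,\xi)$. Indeed, for such a pair both $\operatorname{supp}\xi$ and the node of $e$ lie in a single set $\bar F_i$ with $i\in B$.

For the three kinds of transitions, $\log(v^*/v)$ equals, respectively,
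$$\delta_e(y)-\delta_e(x)+\log\frac{r_e(y)}{r_e(x)},\qquad-\delta_e(x),\qquad\delta_e(y).$$
Put $u(x,y)=\varphi(y)-\varphi(x)$. The corresponding increments $\nabla u$ are
$$\nabla_e\varphi(y)-\nabla_e\varphi(x),\qquad-\nabla_e\varphi(x),\qquad\nabla_e\varphi(y).$$
For transitions of the first kind, characters whose support misses $Y$ cancel, and the logarithm vanishes unless $e\in E(D)$. Hence (4.3) gives
$$\sum\big|\log(v^*/v)-\nabla u\big|\le C\tau b+q\log(1/a)|D|.$$
By stationarity, $\mathbb E\sum v\,\nabla u=0$. Since $v\le1$, the right side of (4.2) is at most $C(\tau b+|D|)$. This proves (4.1). ∎

*Proof of Theorem 4.1.* We work on the event of Lemma 3.6 and on the event that all tests succeed.

By (H1), the graph $H$ has at most $(2d+1)^2b$ edges, and $|A_\ell|\le(2d+1)(d+1)^\ell b$. Hence $G$ has at most $2(2d+1)^{\ell+3}b$ edges, and at most $b/\ell$ nodes are crowded. Let $I$ be the set of nodes of $B\cap A_\ell$ that are neither heavy nor crowded. Lemma 4.2 gives
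$$|B\setminus I|\le Cb/\ell, \tag{4.4}$$
with $C$ independent of $\ell$.

Apply Proposition 3.7 to the subgraph of $G$ induced by $I$, with
$$\Lambda'=W+\sum_{e\in E(I)}r_e,\qquad\Lambda''=\sum_{e\in E(B\setminus I)}(r_e-c_e),\qquad k\le2q|B\setminus I|.$$
To check (3.1), let $i,j\in I$ be distinct and non-adjacent, and let $e\in E(i)$, $f\in E(j)$. No set $\{i'\}\cup P_{i'}$ with $i'\in I$ contains both $i$ and $j$. Therefore
$$\nabla_e\nabla_f\Lambda'=\nabla_e\nabla_fW,\qquad\nabla_e\omega_f-\nabla_f\omega_e=\nabla_e\delta_f-\nabla_f\delta_e,$$
and (H2) applies. Since $\nu(2)\le b$ and $I$ contains no crowded node, we obtain $\mathrm{pa}(i)\cap I\subseteq\mathcal C_i$ for all but at most $b/4+2qC_0|B\setminus I|$ nodes $i\in I$.

It remains to consider parents outside $I$. Suppose that $i\in I$ has a parent $j\notin I$ with $j\notin\mathcal C_i$. Then $j\notin P_i$ and $\{i,j\}\notin H$. By (A2) and (A3), suitable $e\in E(i)$ and $f\in E(j)$ satisfy
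$$\|\nabla_f\delta_e\|=\|\nabla_f\omega_e\|\ge\alpha>\tau .$$
Now (H2) forces $\nabla_e\delta_f\not\equiv0$. This means that $j\in B\setminus I$ and $i\in\bar F_j$. There are at most $(2d+1)|B\setminus I|$ such nodes $i$.

Every node outside $B$ has $\mathrm{pa}(i)\subseteq P_i\subseteq\mathcal C_i$. By Lemma 3.6, the number of nodes with $P_i\ne\mathrm{pa}(i)$ after the round is therefore at most
$$b/4+(2qC_0+2d+2)\,|B\setminus I|.$$
By (4.4), this is at most $b/2$ once the constant $\ell$ is large enough. Hence all parent sets are correct after the last round.

Finally, we count resources. There are $O(n^2\log n)$ tests, and we give each one failure probability $\varepsilon/(Cn^3)$. The operators $\mathcal A^1$ and $\mathcal A^2$ are sums of a constant number of words. The operator $\mathcal A^3_{e,f}(Z)$ is a sum of $O(n)$ words of constant size and length at most 5.

By Lemma 3.5, the tests of one round need observation time $O(n^{44}\log(n/\varepsilon))$ and $O(n^{48}\log(n/\varepsilon))$ operations. The first segment has length $O(n^4\log(n/\varepsilon))$ and the sets $\mathcal C_i$ have constant size, so the other steps cost less. Summing over the rounds gives the stated bound. ∎

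## 5 Conclusions and discussion

Under (A1)–(A3), CTBNs can be learned in polynomial time with an exponent independent of the number of parents. This does not require a reversible process or a known update rule. Pairwise tests may miss edges, but they reveal enough for repeated local search to find the rest.

The constants are large. For fixed $q,a,\alpha$, our bound on the size of the candidate sets in Algorithm 1 is triply exponential in $d$, so the results concern computational complexity and do not yet give a practical method. The proofs also require all nodes to be observed and all single-node transitions to have positive intensity.

Two questions remain open. The first is whether a singly exponential dependence on $d$ is possible. The second is whether logarithmic observation time can be combined with a fixed polynomial running time when the number of children is unbounded.
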